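# The Price of a Boundary: Minimax Optimization under the Unprojected PL Condition on Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaFM is claimed to find an $\epsilon$-stationary point of a stochastic non-convex-Polyak-Łojasiewicz (NC-PL) minimax problem with nearly $O(\epsilon^{-3})$ samples. Its analysis assumes smooth samples with bounded gradients, and imposes the PL inequality on a convex dual domain using the ordinary, unprojected gradient. We determine what any algorithm can achieve in this setting, granting in addition that the inner problem always has a critical point. Fix any convex body in $\mathbb R^d$, $d\ge2$, as the dual domain, fix a sufficiently large condition number and gradient bound, and leave the primal dimension unrestricted. Then the optimal complexity is $\Theta(\epsilon^{-(d+1)})$ with exact gradients and $\widetilde\Theta(\epsilon^{-(d+1)})$ with stochastic gradients. The lower bound holds for all randomized algorithms, on instances whose inner problems all have an interior maximizer. Thus the exponent three is attainable, up to logarithms, exactly when there are at most two dual variables.

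## 1 Introduction

We consider the stochastic minimax problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y} f(x,y)=\mathbb E_\xi[f(x,y;\xi)],\tag{1}$$

with a closed convex set $\mathcal Y\subset\mathbb R^d$ and primal function $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. A popular substitute for strong concavity in $y$ is the PL inequality

$$\|\nabla_yf(x,y)\|^2\ge2\mu\big(\Phi(x)-f(x,y)\big),\qquad y\in\mathcal Y.\tag{2}$$

The AdaFM paper (Anonymous) analyzes a projected variance-reduced method under each of these two hypotheses. It assumes $L$-smooth samples, gradients bounded by $G$, and an upper bound on $\Phi$. With $\kappa=L/\mu$, its stated rates are close to $\kappa^{4.5}T^{-1/3}$ under strong concavity and $\kappa^5T^{-1/3}$ under (2). This suggests that the two settings are almost equally difficult.

The boundary of $\mathcal Y$ is essential to the second statement. If $\mathcal Y=\mathbb R^d$, bounded gradients and (2) force $f$ to be independent of $y$ (Lemma 1). At a boundary point, however, (2) can be satisfied by a gradient that points out of the domain, where no algorithm can follow it. We therefore ask:

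*What is the best possible rate for (1) when the unprojected PL inequality holds on a bounded dual domain?*

We determine the exponent for every convex body, that is, every compact convex set with nonempty interior. Throughout, we assume that $f(x,\cdot)$ has a critical point in $\mathcal Y$ for each $x$. Our lower bounds require $d\ge2$ and sufficiently large, but fixed, $\kappa$ and $G$.

- In high primal dimension, every randomized algorithm needs $\Omega(\epsilon^{-(d+1)})$ queries, even with exact values and gradients (Theorem 1). For $d\ge3$, no algorithm satisfies the NC-PL guarantee stated for AdaFM uniformly over the class.
- If the inner maximizer is required to be unique, interior and independent of $x$, making the dual gradient small still takes $\Omega(\epsilon^{-(d-1)})$ queries (Theorem 2).
- A variance-reduced boundary search that knows the problem constants matches the first bound in its dependence on $\epsilon$. It loses only logarithmic factors when the gradients are stochastic (Theorem 3).

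## 2 Related Work

**NC-PL Minimax Optimization.** For an unconstrained dual variable, Nouiehed et al. (2019) showed that $\Phi$ is smooth, and Yang et al. (2022) obtained $O(\kappa\epsilon^{-2})$ complexity with exact gradients. Pan & Li (2026) proved the matching lower bound for deterministic algorithms, which is the closest result to ours. With a boundary, the exponent of $1/\epsilon$ rises from $2$ to $d+1$. Karimi et al. (2016) treat constraints through a different, proximal PL inequality, to which our lower bounds do not apply.

**Lower Bounds.** Arjevani et al. (2023) proved the $\Omega(\epsilon^{-3})$ bound for minimization under mean-squared smoothness. Zhang et al. (2026) and Song & Xu (2026) obtained $\Omega(\kappa^{3/2}\epsilon^{-3})$ for strongly concave minimax problems. These bounds rely on noise, while ours do not. Bernasconi et al. (2026) proved exponential query bounds for general non-convex non-concave problems, without a PL hypothesis.

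We borrow hidden chains and radial clipping from Carmon et al. (2020). Placing a dual obstacle between consecutive links follows Li et al. (2021), and hiding a bump is classical (Nemirovski & Yudin, 1983). The new difficulty is to hide, remove and relocate bumps while preserving (2), which forbids every non-maximal critical point.

**VR Techniques.** Our variance-reduced (VR) estimator combines recursive gradient differences (Fang et al., 2018), nested reference points (Zhou et al., 2020), and multilevel Monte Carlo over a parameter domain (Heinrich, 2001).

## 3 The Proposed Instance and Algorithm

Let $\mathcal Y$ have diameter at most $D$ and, after a translation, contain the ball of radius $R$ about the origin. Write $\operatorname{dep}(y)=\operatorname{dist}(y,\mathbb R^d\setminus\mathcal Y)$.

### 3.1 The Hard Instance

We cover part of the boundary with about $\epsilon^{-(d-1)}$ small hills. A hill is *closed* if the boundary cuts it off below its summit. It then has a nonzero gradient throughout the domain, which is consistent with (2). We *open* a hill by sliding its summit into the domain. The primal variable must traverse about $\epsilon^{-2}$ links, and the direction of each link is visible only on one hidden hill.

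We work on $\bar{\mathcal Y}=\mathcal Y/\lambda$, where $\lambda\le R/64$ is chosen later, and write $y=(u,s)\in\mathbb R^{d-1}\times\mathbb R$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and satisfies $|\chi'|\le2$.

**Hills.** Lemma 4 provides a function $r_0\ge1$ on $\bar{\mathcal Y}$ that acts as a smoothed version of one plus the height above the lower boundary. Take a maximal $4$-separated set of *sites* in $\{\|u\|\le R/(2\lambda)\}$. Call one site $\theta_0$, and let $\mathcal S$ contain the others. Comparing volumes gives

$$N:=|\mathcal S|\ge\tfrac12\big(R/(8\lambda)\big)^{d-1}\ge4.\tag{3}$$

The hill profile and the opening profile are

$$H(v)=(1-\|v\|^2)\chi(4\|v\|-2),\qquad \omega(v)=\chi(8\|v\|-1).$$

**Chain.** Let $A=(-\infty,-2]\cup[-1,1]\cup[2,\infty)$. For $z\in\mathbb R^n$, set

$$B(z)=\sum_{j=1}^n\int_0^{z_j}\operatorname{dist}(t,A)\,dt,\qquad \tau(z)=\operatorname{dist}(z,A^n)=\|\nabla B(z)\|.$$

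Let $k(z)=1+\max\{j:|z_j|>3/2\}$, with $\max\emptyset=0$. Put $z_{n+1}=0$ and $\eta=1/2000$, and define

$$\Gamma(z)=\eta\,\chi(16\tau-1)\,(z_{k(z)}+2),\quad p(z)=1-\chi(16\tau-2),\quad q(z)=\chi(16\tau-3).$$

The function $B$ is flat on each box of $A^n$, and $\Gamma$ tilts that box in the next direction of the chain.

**Embedding.** Let $R_0=4\sqrt n$ and $\varphi(t)=\int_0^t\chi(t'/R_0-1)\,dt'$. For a matrix $U$ with orthonormal columns $a_1,\dots,a_n$, set

$$\rho(x)=\varphi(\|x\|)\frac{x}{\|x\|},\qquad \Psi(x)=\|x\|-\varphi(\|x\|),\qquad z=z(x)=U^\top\rho(x),$$

with $\rho(0)=0$. Given sites $\theta_1,\dots,\theta_{n+1}\in\mathcal S$ and a sign $\varsigma\in\{-1,1\}$, define

$$\begin{aligned}
W&=\sum_{\theta\in\mathcal S\cup\{\theta_0\}}H(u-\theta)+\Gamma(z)H(u-\theta_{k(z)}),\\
o&=p(z)\,\omega(u-\theta_0)+q(z)\,\omega(u-\theta_{k(z)}),\\
r&=r_0(y)-2o\,\chi(r_0(y)-2),\\
\bar f(x,y)&=B(z)+\varsigma\Psi(x)+W-\tfrac12r^2 .
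\end{aligned}\tag{4}$$

The hill at $\theta_0$ supplies a maximizer while $z$ travels between boxes. It starts to open only after $\Gamma$ has vanished, so it reveals no new direction.

### 3.2 Multilevel Boundary Search

By Lemma 1, a point with a small dual gradient that lies deep enough inside $\mathcal Y$ certifies a nearby critical point. At each resolution we can therefore confine the search to one small ball or to a thin boundary layer.

Put $h_l=2^{-l}D$, and let $J$ be the least integer with $h:=h_J\le\epsilon/(32\kappa L)$. Let $K=5\kappa$ and $T=\lfloor\Delta/(\kappa Lh^2)\rfloor+1$, where the gap $\Delta$ and the sign $\varsigma$ are given in Assumption 3 below. For $l\ge1$, let $\mathcal N_l$ be a maximal $h_l$-separated subset of $\mathcal Y$.

Level $l$ stores a reference point $x^{(l)}$, a region $S_l$, a finite set $P_l$, and estimates $g_l(y)=(g_l^x(y),g_l^y(y))$ of $\nabla f(x^{(l)},y)$ for $y\in P_l$. Let $\pi(y)$ be a nearest point of $P_{l-1}$. Using fresh samples, we compute

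$$g_l(y)=g_{l-1}(\pi(y))+\frac1{m_l}\sum_{i=1}^{m_l}\Big[\nabla f(x^{(l)},y;\xi_i)-\nabla f(x^{(l-1)},\pi(y);\xi_i)\Big].\tag{5}$$

The batch sizes $m_l$ are given in (9). If gradients are exact, we query $g_l(y)$ directly.

**Algorithm 1** Multilevel boundary search.

Initialize $x_0=0$ and $S_0=\mathcal Y$, and let $P_0$ be a single point of $\mathcal Y$. For $t=0,\dots,T-1$:

1. For each $l\in\{0,\dots,J\}$ such that $2^{J-l}$ divides $t$, in increasing order, set $x^{(l)}=x_t$ and *refresh* level $l$:
   - If $l=0$, compute $g_0$ by averaging $m_0$ fresh gradients, and skip the next three items.
   - Set $P_l=\{y\in\mathcal N_l:\operatorname{dist}(y,S_{l-1})\le h_l\}$ and compute (5) on $P_l$.
   - If some $y\in P_l$ has $\|g_l^y(y)\|\le3Lh_l$ and $\operatorname{dep}(y)>Kh_l$, let $S_l$ be the closed ball of radius $Kh_l$ about one such point.
   - Otherwise, set $S_l=\{y\in S_{l-1}:\operatorname{dep}(y)\le(K+1)h_l\}$.
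2. Choose $y_t\in P_J$ minimizing $\|g_J^y\|$, and set $v_t=g_J^x(y_t)$.
3. If $\|v_t\|\le9\kappa Lh$, return $(x_t,y_t)$. Otherwise, set $x_{t+1}=x_t-\varsigma h\,v_t/\|v_t\|$.

If a region becomes empty or the loop ends, return any feasible point.

## 4 Theoretical Analysis

As in the AdaFM paper, an output $(x,y)$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla_xf(x,y)\|\le\epsilon$ and $\mathbb E\|\nabla_yf(x,y)\|\le\epsilon$. It is *primal $\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(x)\|\le\epsilon$. A query evaluates an unbiased gradient $\nabla f(x,y;\xi)$ at a feasible point, and samples may be reused. Complexity means the worst-case number of queries.

**Assumption 1 (Smoothness).** *Each $\nabla f(\cdot,\cdot;\xi)$ is $L$-Lipschitz on $\mathbb R^{d_1}\times\mathcal Y$.*

**Assumption 2 (Bounded Gradient).** *Both partial gradients of each sample have norm at most $G$ on this set.*

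**Assumption 3 (One-Sided Gap).** *For a known sign $\varsigma$, we have $\varsigma\Phi(0)-\inf_x\varsigma\Phi(x)\le\Delta$.*

**Assumption 4 (PL in $y$).** *Inequality (2) holds with $0<\mu\le L$.*

**Assumption 5 (Inner Critical Point).** *For each $x$, some $y\in\mathcal Y$ satisfies $\nabla_yf(x,y)=0$.*

**Remark 1.** With $\varsigma=-1$, Assumptions 1–4 are the NC-PL hypotheses of AdaFM. With $\varsigma=1$, Assumption 3 is the usual initial gap condition. Our results hold for both signs. Without Assumption 5, stationary points need not exist, as a linear function of $y$ shows. It follows from the interior-maximizer assumption used for TiAda (Li et al., 2023).

### 4.1 Analysis of the Lower Bound

In this subsection, $d\ge2$, and $c,C>0$ depend only on $D/R$.

**Theorem 1 (Lower Bound).** *Let $\mathcal Y$ be a convex body as in Section 3. Suppose that*
$$\kappa\ge C,\qquad G\ge C(LD+\sqrt{L\Delta}),\qquad \epsilon\le c\min\{LD,\sqrt{L\Delta}\}.$$
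*There is a primal dimension $d_1$ in which every randomized algorithm that returns an $\epsilon$-stationary point under Assumptions 1–5 needs at least*

$$c\,\frac{L\Delta}{\epsilon^2}\Big(\frac{cLD}{\epsilon}\Big)^{d-1}$$

*queries. The same holds for primal $\epsilon$-stationarity. Both bounds remain valid if queries return exact values and gradients and every $f(x,\cdot)$ has a maximizer in the interior of $\mathcal Y$.*

The instance (4) has two inner maximizers at some values of $x$. Requiring uniqueness does not remove the dependence on dimension.

**Theorem 2 (Unique Maximizer).** *Let $\kappa\ge C$, $G\ge CLD$ and $\epsilon\le cLD$. Finding an $\epsilon$-stationary point under Assumptions 1–5 takes at least $(cLD/\epsilon)^{d-1}$ exact queries, even when $f$ is independent of $x$ and has a unique maximizer, which is interior.*

**Remark 2.** Returning a uniformly random iterate converts the averaged bound in Theorem 2 of the AdaFM paper into a complexity of $\epsilon^{-3-O(\delta)}$, where $\delta$ is its step-size parameter. For $d\ge3$ and small $\delta$, our Theorem 1 shows that this cannot hold with constants uniform over the class. The step that fails is the first display in the proof of their Lemma 10. It replaces $y_{t+1}-y_t$ by the unprojected step $\eta_t^yw_t$.

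**Remark 3.** For a Euclidean ball, $c$ and $C$ are absolute, so the cost is exponential in $d$ at a fixed small accuracy.

**Remark 4.** The term $\Psi$ makes the hard primal function unbounded on one side. It serves only to handle very distant queries. Suppose an algorithm's primal queries and output obey a norm bound independent of $d_1$. Then Theorem 1 holds for it even with $\sup\Phi-\inf\Phi\le\Delta$ (Appendix B.2). This covers any fixed number of iterations of AdaFM started at $x=0$ with $\delta\le1/6$. Indeed, with exact gradients and initial learning rate $\gamma$, its primal steps have length at most $\gamma G^{1/3-2\delta}$.

### 4.2 Analysis of the Upper Bound

Here $O(\cdot)$ hides factors depending only on $d$ and $\kappa$, and $\widetilde O(\cdot)$ also hides logarithms.

**Theorem 3 (Upper Bound).** *Let $\mathcal Y$ be a convex body of diameter at most $D$, let Assumptions 1–5 hold, and let $\epsilon\le\min\{LD,\sqrt{L\Delta},G\}$. The output of Algorithm 1 is both $\epsilon$-stationary and primal $\epsilon$-stationary. With exact gradients and $d\ge2$, it uses*

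$$O\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac{LD}\epsilon\Big)^{d-1}\Big)$$

*queries. With stochastic gradients and $d\ge1$, the number of queries is*

$$\widetilde O\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac{LD}\epsilon\Big)^{\max\{1,d-1\}}+\frac{G^2\Delta}{D\epsilon^3}+\frac{G^2+L^2D^2}{\epsilon^2}\Big).$$

**Remark 5.** Fix $\mathcal Y$, $L$, $\Delta$, $\kappa$ and $G$ as in Theorem 1. Theorems 1 and 3 give the complexities $\Theta(\epsilon^{-(d+1)})$ and $\widetilde\Theta(\epsilon^{-(d+1)})$ stated in the abstract. For $d=1$, Theorem 3 gives $\widetilde O(\epsilon^{-3})$. Hence $\widetilde O(\epsilon^{-3})$ samples suffice if and only if $d\le2$.

## 5 Conclusion

On a convex body of dimension $d\ge2$, the NC-PL hypotheses of AdaFM, together with an inner critical point, lead to the optimal exponent $d+1$ once $\kappa$ and $G$ are large enough. Each of about $\epsilon^{-2}$ primal steps can require a new search of the boundary. A dimension-free guarantee therefore needs a stronger hypothesis or a weaker notion of stationarity.

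Our lower bounds do not concern the strongly concave setting or stationarity measured by a projected gradient. We have not optimized the dependence on $\kappa$. For unique interior maximizers, the optimal exponent for $\epsilon$-stationarity lies between $d-1$ and $d+1$, and we leave its value open.

## References

Anonymous. AdaFM: Adaptive variance-reduced algorithm for stochastic minimax optimization. Manuscript under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

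S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 1986.

H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

X. Li, J. Yang, and N. He. TiAda: A time-scale adaptive algorithm for nonconvex minimax optimization. *ICLR*, 2023.

S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

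S. Pan and J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

J. Song and Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662, 2026.

E. D. Sontag. Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849, 2026.

J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 2020.

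## A Useful Lemmas

We claim no novelty for Lemma 1, which uses Łojasiewicz's finite-length argument (see Karimi et al., 2016). Masiha et al. (2026) use the reversed flow for a related incompatibility result. Sontag (2026) discusses the conflict between PL and bounded gradients.

**Lemma 1.** *Let $\mathcal Y$ be closed and convex, and let Assumptions 1, 2 and 4 hold. Fix $x$, and write $g=f(x,\cdot)$.*

*(a) If $\operatorname{dep}(y)>\|\nabla g(y)\|/\mu$, then $g$ has a critical point within distance $\|\nabla g(y)\|/\mu$ of $y$.*

*(b) If $\operatorname{dep}(y)>G/\mu$, then $g(y)=\Phi(x)$. In particular, $g$ is constant when $\mathcal Y=\mathbb R^d$.*

*Proof.* Put $e=\Phi(x)-g$. Along either flow $\dot y=\pm\nabla g(y)$, wherever $e>0$, inequality (2) gives

$$\Big|\frac{d}{dt}\sqrt{2e/\mu}\Big|=\frac{\|\nabla g\|^2}{\sqrt{2\mu e}}\ge\|\dot y\|,\qquad \sqrt{2e/\mu}\le\frac{\|\nabla g\|}\mu .$$

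Interior points with $e=0$ are critical. Hence the ascending trajectory from $y$ has length at most $\|\nabla g(y)\|/\mu$. In case (a) it stays in the interior and converges, and its limit is critical.

In case (b), suppose $e(y)>0$. The descending trajectory has length at most $G/\mu$, so it stays in the interior forever. Along it, $\dot e=\|\nabla g\|^2\ge2\mu e$. This contradicts $e\le G^2/(2\mu)$. ∎

**Lemma 2.** *Under Assumptions 1, 4 and 5, $\Phi$ is differentiable, and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for any critical point $y^*$ of $f(x,\cdot)$. For all $x,v$ and all $y\in\mathcal Y$,*

$$|\Phi(x+v)-\Phi(x)-\langle\nabla\Phi(x),v\rangle|\le\kappa L\|v\|^2,\qquad \|\nabla\Phi(x)-\nabla_xf(x,y)\|\le2\kappa\|\nabla_yf(x,y)\|.$$

*Proof.* We have $\|\nabla_yf(x+v,y^*)\|\le L\|v\|$, so (2) gives
$$0\le\Phi(x+v)-f(x+v,y^*)\le\tfrac12\kappa L\|v\|^2.$$
Smoothness of $f(\cdot,y^*)$ now yields the gradient formula and the first inequality.

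The function $e=\Phi-f(\cdot,y)$ therefore satisfies
$$0\le e(x+v)\le e(x)+\langle\nabla e(x),v\rangle+\tfrac32\kappa L\|v\|^2.$$
Minimizing over $v$ gives $\|\nabla e(x)\|^2\le6\kappa Le(x)\le3\kappa^2\|\nabla_yf(x,y)\|^2$. ∎

**Lemma 3 (Pinelis, 1994, Theorem 3.5).** *The average of $m$ independent mean-zero Euclidean vectors, each of norm at most $\sigma$, has norm at least $a$ with probability at most $2\exp(-ma^2/(2\sigma^2))$.*

## B Analysis of Theorems 1 and 2

Constants denoted by $C$ may change from line to line and depend only on $D/R$.

### B.1 Intermediate Lemmas

**Lemma 4.** *There is a function $r_0$ on $\bar{\mathcal Y}$ with the following properties.*

*(a) We have $1\le r_0\le CD/\lambda$, $\partial_sr_0\ge1$ and $\|\nabla r_0\|\le C$.*

*(b) Both $r_0$ and $r_0^2$ have $C$-Lipschitz gradients.*

*(c) For each $\|u\|\le R/(2\lambda)$, some interior point $(u,s)$ of $\bar{\mathcal Y}$ has $r_0(u,s)=2$.*

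*Proof.* The lower boundary $b_0(u)=\min\{s:(u,s)\in\bar{\mathcal Y}\}$ is convex. On $\|u\|\le R/\lambda$ it takes values in $[-D/\lambda,0]$. Its subgradients on $\|u\|\le R/(2\lambda)$ thus have norm at most $2D/R$. Let $b$ be the supremum of the corresponding supporting affine functions, and put

$$\nu(u,s)=1+s-b(u),\qquad\Lambda=1+2D/R.$$

Then $\nu$ is an infimum of $\Lambda$-Lipschitz affine functions. It is at least $1$ on $\bar{\mathcal Y}$, and equals $1$ at $(u,b_0(u))$ when $\|u\|\le R/(2\lambda)$. Following Lasry & Lions (1986), we regularize by

$$V(y)=\max_{w\in\mathbb R^d}\big\{\tfrac12\nu_+(w)^2-\Lambda^2\|w-y\|^2\big\}\ge0.$$

For each of the affine functions $a$ above, $\frac12\Lambda^2\|w\|^2-\frac12a_+(w)^2$ is convex. Taking the supremum shows that $Z(w)=\Lambda^2\|w\|^2-\frac12\nu_+(w)^2$ is $\Lambda^2$-strongly convex. In terms of its convex conjugate,
$$V(y)=Z^*(2\Lambda^2y)-\Lambda^2\|y\|^2.$$
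Hence the maximizer $w(y)$ is $2$-Lipschitz, and $\nabla V(y)=2\Lambda^2(w(y)-y)$ is $6\Lambda^2$-Lipschitz. Since $V\ge0$ on $\mathbb R^d$, we also have $\|\nabla V\|^2\le12\Lambda^2V$.

Set $r_0=\sqrt{2V}$ and let $y\in\bar{\mathcal Y}$. The choice $w=y$ and the inequality $\frac12\nu_+(w)^2\le\nu(y)^2+\Lambda^2\|w-y\|^2$ give

$$\nu(y)\le r_0(y)\le\sqrt2\,\nu(y).$$

By the definition of $V$, we have $\nu(w(y))\ge r_0(y)>0$. Optimality in the last coordinate of $w$ gives $\partial_sV(y)=\nu(w(y))$, and so $\partial_sr_0\ge1$. Moreover, $\|\nabla r_0\|^2\le6\Lambda^2$, and almost everywhere
$$\nabla^2r_0=(\nabla^2V-\nabla r_0\nabla r_0^\top)/r_0.$$
This proves (a) and (b).

For (c), we have $r_0\le\sqrt2$ at $(u,b_0(u))$. At the interior point $(u,0)$ we have $r_0>2$, because $b_0(u)\le-\sqrt3R/(2\lambda)$. The value $2$ is attained strictly between these points, hence in the interior. ∎

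**Lemma 5.** *The function $\bar f$ has an $L_0$-Lipschitz gradient, where $L_0$ depends only on $D/R$. Moreover, $\|\nabla\bar f\|\le C(\sqrt n+D/\lambda)$.*

*Proof.* The boxes of $A^n$ are at mutual distance at least one. Thus $\{\tau<1/2\}$ is the disjoint union of their open $1/2$-neighborhoods. On each neighborhood, $k$ is constant, $|z_k|\le3/2$, and $\tau^2$ is the squared distance to a convex set. In particular, $\nabla\tau^2$ is $2$-Lipschitz and has norm at most one there.

The cutoffs defining $\Gamma,p,q$ are smooth functions of $\tau^2$. For $\tau\ge1/4$ we have $\Gamma=q=0$ and $p=1$, so the jumps of $k$ have no effect. At each $u$, at most one site contributes. It follows that $W$ and $o$ are bounded functions of $(z,u)$ with bounded, Lipschitz gradients, all with absolute constants.

The Jacobian of $\rho$ has radial eigenvalue $\varphi'(\|x\|)$ and tangential eigenvalue $\varphi(\|x\|)/\|x\|$. It has norm at most one and is $C/R_0$-Lipschitz. The same two bounds hold for $\nabla\Psi$. Since $\nabla B$ is $1$-Lipschitz and $\|\nabla B\|\le\sqrt n/2$, the function $B(z(x))$ has a $C$-Lipschitz gradient. Finally,

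$$-\tfrac12r^2=-\tfrac12r_0^2+2o\,r_0\chi(r_0-2)-2o^2\chi(r_0-2)^2.$$

By Lemma 4, the first term has a $C$-Lipschitz gradient of norm at most $CD/\lambda$. The other terms are products of bounded functions with bounded, Lipschitz gradients. Adding the contributions proves both claims. ∎

**Lemma 6.** *The primal function of $\bar f$ is*

$$\bar\Phi(x)=1+B(z)+\Gamma(z)+\varsigma\Psi(x),\tag{6}$$

*and the inner maximum is attained at an interior point. Inequality (2) holds with a constant $\mu_0\in(0,L_0]$ depending only on $D/R$. Wherever $o=0$, we have $\|\nabla_y\bar f\|\ge1$.*

*Proof.* Fix $x$ and put $M=1+\Gamma(z)\in[1,2]$. Then $0\le W\le M$. The right side of (6) minus $\bar f(x,y)$ equals

$$e=M-W+\tfrac12r^2\ge0.$$

Since $\chi'\le0$, we have $\partial_sr=\partial_sr_0\,(1-2o\chi'(r_0-2))\ge1$. Therefore

$$\|\nabla_y\bar f\|\ge|\partial_s\bar f|\ge|r|.\tag{7}$$

**Case 1: $o=0$.** Here $r=r_0\ge1$. By (7), $\|\nabla_y\bar f\|\ge1$ and $e\le2+\frac12r^2\le3\|\nabla_y\bar f\|^2$.

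**Case 2: $o>0$.** Here $v=u-\theta$ has norm less than $1/4$, where either $\theta=\theta_{k(z)}$, or $\theta=\theta_0$ and $p(z)>0$. In the latter situation $\tau>1/8$, so $\Gamma=0$ and $M=1$. In both situations, $W=M(1-\|v\|^2)$ near $u$. Consequently,

$$e=M\|v\|^2+\tfrac12r^2,\qquad\nabla_u\bar f=-2Mv-r\nabla_ur.\tag{8}$$

Since $\|\nabla_ur\|\le C$, (7) and (8) give $\|v\|\le C\|\nabla_y\bar f\|$. Hence $e\le C\|\nabla_y\bar f\|^2$.

It remains to show that $e$ vanishes somewhere. If $\tau\le3/16$, then $q=1$ and we take $u=\theta_{k(z)}$. Otherwise $p=1$ and we take $u=\theta_0$. In either case $o=1$ and $v=0$. At the interior point given by Lemma 4(c), $r=0$, and so $e=0$. ∎

**Lemma 7.** *We have $\varsigma\bar\Phi(0)-\inf\varsigma\bar\Phi\le n$. If $|z_n(x)|\le1$, then $\|\nabla\bar\Phi(x)\|\ge\eta/3$.*

*Proof.* The first claim follows from $|B|\le n/4$, $0\le\Gamma\le4\eta$ and $\Psi\ge0=\Psi(0)$.

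For the second, put $F=B+\Gamma$ and note that $k(z)\le n$. If $\tau<1/16$, then $\partial_kF=\operatorname{dist}(z_k,A)+\eta\ge\eta$. If $\tau\ge1/16$, the bound $\|\nabla\Gamma\|\le(32\cdot\frac72+1)\eta=113\eta$ gives
$$\|\nabla F\|\ge1/16-113\eta\ge\eta.$$
Thus $g=U\nabla F(z)$ has norm at least $\eta$.

If $\|x\|\le R_0$, then $\nabla\bar\Phi=g$. If $\|x\|\ge2R_0$, the radial derivative of $\bar\Phi$ equals $\varsigma$.

Suppose $R_0<\|x\|<2R_0$. The vector $\nabla F$ is supported on coordinates with $|z_j|\le2$, so

$$\Big|\Big\langle g,\frac x{\|x\|}\Big\rangle\Big|=\frac{|\langle\nabla F,z\rangle|}{\varphi(\|x\|)}\le\frac{2\sqrt n\,\|g\|}{R_0}=\frac{\|g\|}2.$$

The tangential part of $\nabla\bar\Phi$ is that of $g$ multiplied by $\varphi(\|x\|)/\|x\|\ge1/2$. Its norm is therefore at least $\sqrt3\eta/4\ge\eta/3$. ∎

For $0\le i\le n$, define $\bar f^{(i)}$ from (4) by two changes. Replace $a_j$ by zero for $j>i$, and delete the two terms containing $\theta_{k(z)}$ whenever $k(z)>i$. The resulting function depends on the hidden data only through $(a_j,\theta_j)_{1\le j\le i}$.

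**Lemma 8.** *Let $i<n$, and suppose that $|z_j(x)|<1$ for all $j>i$. Then $\bar f=\bar f^{(i+1)}$ near $(x,y)$. If also $\|u-\theta_{i+1}\|>1$, then $\bar f=\bar f^{(i)}$ near $(x,y)$.*

*Proof.* Near $x$, setting any of the coordinates $z_j$, $j>i$, to zero leaves $B,\tau,k,p,q$ unchanged. Moreover $k\le i+1$, so $\Gamma$ does not depend on the coordinates beyond $i+1$. This proves the first claim, and also the second when $k\le i$. When $k=i+1$, the two deleted terms vanish near $u$, and $\Gamma$ occurs in no other term. ∎

### B.2 Proof of Theorem 1

**Random instance.** Let $Q=\lfloor nN/8\rfloor$, and consider an algorithm making at most $Q$ queries to $\bar f$. Put
$$d_0=\lceil128n\log(8n(Q+1))\rceil,\qquad d_1=nd_0.$$
Let $a_j$ be supported on the $j$th block of $d_0$ coordinates, with independent uniform entries $\pm d_0^{-1/2}$. Independently, draw $\theta_1,\dots,\theta_{n+1}$ independently and uniformly from $\mathcal S$. We condition on the algorithm's random seed.

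**Reference run.** Start a counter at $i=0$. At each query, increase $i$ by one if $\|u-\theta_{i+1}\|\le1$. Then answer using $\bar f^{(i)}$. Abort if $i$ reaches $n$. Stage $j$ consists of the queries submitted while $i=j-1$.

Condition on $U$ and $\theta_1,\dots,\theta_{j-1}$. Until stage $j$ is completed, its queries follow a fixed sequence, and each is within distance one of at most one site. Hence this stage is completed within $N/4$ queries with probability at most $1/4$. An abort requires more than $n/2$ stages to be completed this quickly. By Markov's inequality, the run aborts with probability at most $1/2$.

Now condition on all sites and on $a_1,\dots,a_{j-1}$. This determines every query or output submitted while $i<j$. Since $\|\rho\|\le8\sqrt n$, Hoeffding's inequality gives, for each such point,

$$\Pr\big(|z_j(x)|\ge1\big)\le2e^{-d_0/(128n)}.$$

By a union bound over $j$ and the at most $Q+1$ points, the probability that any of these events occurs is at most $1/4$.

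With probability at least $1/4$, none of them occurs and the run does not abort. Lemma 8 and induction then show that the true run equals the reference run. Its output $\hat x$ satisfies $|z_n(\hat x)|<1$. Lemma 7 and averaging over the seed show that some fixed instance has

$$\mathbb E\|\nabla\bar\Phi(\hat x)\|\ge\eta/12.$$

**Scaling.** Put $\kappa_0=L_0/\mu_0$ and

$$\lambda=\frac{40\kappa_0L_0\epsilon}{\eta L},\qquad n=\Big\lfloor\frac{L_0\Delta}{L\lambda^2}\Big\rfloor,\qquad f(x,y)=\frac{L\lambda^2}{L_0}\,\bar f\Big(\frac x\lambda,\frac y\lambda\Big).$$

For small enough $c$, we have $\lambda\le R/64$ and $n\ge1$. Let every sample equal $f$. By Lemmas 5–7, $f$ is $L$-smooth, has PL constant $L/\kappa_0\ge\mu$, and has gap at most $\Delta$. Its gradient has norm at most $C(LD+\sqrt{L\Delta})$, and each inner problem has an interior maximizer. Thus Assumptions 1–5 hold.

Apply Lemma 2 with $\kappa_0$. Either notion of $\epsilon$-stationarity implies $\mathbb E\|\nabla\Phi(\hat x)\|\le3\kappa_0\epsilon$. On the instance found above, however,

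$$\mathbb E\|\nabla\Phi(\hat x)\|\ge\frac{L\lambda}{L_0}\cdot\frac\eta{12}>3\kappa_0\epsilon.$$

So more than $nN/8$ queries are necessary, and (3) gives the stated bound. ∎

To prove Remark 4, take $\rho(x)=x$ and $\Psi=0$. Lemmas 5–8 remain valid, now with $\nabla\bar\Phi=U\nabla F$ everywhere, and $\sup\bar\Phi-\inf\bar\Phi\le n/2+4\eta\le n$. In Hoeffding's inequality, replace $8\sqrt n$ by the algorithm's rescaled norm bound and enlarge $d_0$ accordingly.

### B.3 Proof of Theorem 2

Use the objective $g(y)=\bar f(0,y)$, with $\theta_1$ uniform on $\mathcal S$. At $x=0$ we have $p=0$, $q=1$ and $k=1$. By the proof of Lemma 6, a maximizer must satisfy $u=\theta_1$ and $r=0$. Since $r$ is strictly increasing in $s$, the maximizer is unique and interior. By Lemmas 5 and 6 with $n=1$, the function $g$ is $L_0$-smooth and $\mu_0$-PL, with gradient norm at most $CD/\lambda$.

Where $\|u-\theta_1\|>1$, the function $g$ agrees with $\bar f^{(0)}(0,\cdot)$, which does not depend on $\theta_1$. There we also have $\|\nabla g\|\ge1$.

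Run an algorithm with at most $N/4$ queries on $\bar f^{(0)}(0,\cdot)$. Its queries and output come within distance one of at most $N/4+1\le N/2$ sites. With probability at least $1/2$ they miss $\theta_1$, and the run on $g$ is then identical. Hence $\mathbb E\|\nabla g(\hat y)\|\ge1/2$ for some $\theta_1$. The scaling in Appendix B.2 and (3) complete the proof. ∎

## C Analysis of Theorem 3

### C.1 Intermediate Lemmas

Level $l$ is refreshed every $2^{J-l}$ steps, and each step has length $h$. Thus $\|x_t-x^{(l)}\|\le h_l$ at all times. Whenever a level is refreshed, so are all finer levels.

**Lemma 9.** *For $l\ge1$, we have $|P_l|=O(2^{l(d-1)})$. Each summand in (5) has norm at most $14\kappa Lh_l$.*

*Proof.* The open balls of radius $h_l/2$ about the points of $P_l$ are disjoint. If $S_{l-1}$ was chosen as a ball, comparing volumes gives $|P_l|\le(4K+3)^d$.

Otherwise, including when $l=1$, these balls lie within distance $w=(2K+4)h_l$ of $\partial\mathcal Y$. The inner and outer parallel bodies of $\mathcal Y$ at distances up to $w$ are convex subsets of a ball of radius $D+w$. Their surface areas are therefore $O((D+w)^{d-1})$. By the coarea formula, the $w$-neighborhood of $\partial\mathcal Y$ has volume $O(w(D+w)^{d-1})$. Dividing by the volume of a ball of radius $h_l/2$ gives the first claim.

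Every point of $S_{l-1}$ lies within $Kh_{l-1}$ of $P_{l-1}$. For a ball, this holds because its center is in $P_{l-1}$. For a layer, it follows from $S_{l-1}\subset S_{l-2}$ and the covering property of $\mathcal N_{l-1}$. For $S_0$, it follows from $h_0=D$.

Hence $\|y-\pi(y)\|\le(K+1)h_{l-1}$ for $y\in P_l$. The two points in (5) are thus at distance at most $(K+2)h_{l-1}\le14\kappa h_l$, and Assumption 1 applies. ∎

Call a run *accurate* if every estimate satisfies $\|g_l(y)-\nabla f(x^{(l)},y)\|\le Lh$.

**Lemma 10.** *In an accurate run, after Step 1 at time $t$, every $S_l$ contains a critical point of $f(x_t,\cdot)$.*

*Proof.* We use induction on $l$. Assumption 5 gives the claim for $l=0$. Let $l\ge1$, and note that $S_{l-1}$ has not changed since the last refresh of level $l$.

**Case 1: $S_l$ was chosen as a ball about $y$.** The test, the estimation error and the movement of $x$ give

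$$\|\nabla_yf(x_t,y)\|\le3Lh_l+Lh+Lh_l\le\mu Kh_l.$$

Since $\operatorname{dep}(y)>Kh_l$, Lemma 1(a) provides a critical point in $S_l$.

**Case 2: no point passed the test.** Let $y^*\in S_{l-1}$ be critical for $f(x_t,\cdot)$, and choose $y\in P_l$ within $h_l$ of it. Then $\|\nabla_yf(x^{(l)},y)\|\le2Lh_l$, so $\|g_l^y(y)\|\le3Lh_l$. Because $y$ failed the test, $\operatorname{dep}(y)\le Kh_l$. Hence $\operatorname{dep}(y^*)\le(K+1)h_l$, and $y^*\in S_l$. ∎

### C.2 Proof of Theorem 3

**Correctness of an accurate run.** By Lemma 10, no region becomes empty, and $P_J$ contains a point within $h$ of a critical point of $f(x_t,\cdot)$. Since $x^{(J)}=x_t$, its estimated dual gradient has norm at most $2Lh$. The choice of $y_t$ and Lemma 2 give

$$\|\nabla_yf(x_t,y_t)\|\le3Lh,\qquad\|v_t-\nabla\Phi(x_t)\|\le7\kappa Lh.$$

If the algorithm does not return at time $t$, Lemma 2 yields

$$\varsigma\Phi(x_{t+1})\le\varsigma\Phi(x_t)-h\|v_t\|+8\kappa Lh^2<\varsigma\Phi(x_t)-\kappa Lh^2.$$

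By Assumption 3, this cannot happen $T$ times. At the returned point, the norms of $\nabla_xf$, $\nabla_yf$ and $\nabla\Phi$ are all at most $16\kappa Lh\le\epsilon/2$.

**Exact gradients.** Every run is accurate. Level $l$ is refreshed at most $1+T2^{l-J}$ times. For $d\ge2$, Lemma 9 bounds the number of queries by

$$O\Big(\sum_{l=0}^J(1+T2^{l-J})\,2^{l(d-1)}\Big)=O\big(T2^{J(d-1)}\big).$$

Since $T=O(L\Delta/\epsilon^2)$ and $2^J=\Theta(LD/\epsilon)$, the first bound follows.

**Stochastic gradients.** Lemma 9 gives a deterministic bound $N_*=O(TJ2^{J(d-1)})$ on the number of batches. After centering, the summands have norm at most $\sigma_0=3G$ at level zero and $\sigma_l=28\kappa Lh_l$ at level $l\ge1$. Choose

$$m_l=\Big\lceil\frac{2\sigma_l^2(J+1)^2}{L^2h^2}\log\frac{4GN_*}\epsilon\Big\rceil.\tag{9}$$

Apply Lemma 3 to each batch, conditionally on the past. With probability at least $1-\epsilon/(2G)$, every batch average is within $Lh/(J+1)$ of its mean. Each estimate is a sum of at most $J+1$ such averages, whose means telescope to the true gradient. The run is then accurate.

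On the remaining event, the three gradient norms are at most $G$, by Assumption 2 and Lemma 2. Each of their expectations is therefore at most $\epsilon$.

Level zero uses

$$\widetilde O\Big((1+T2^{-J})\frac{G^2}{\epsilon^2}\Big)=\widetilde O\Big(\frac{G^2}{\epsilon^2}+\frac{G^2\Delta}{D\epsilon^3}\Big)$$

queries. Since $m_l=\widetilde O(4^{J-l})$ for $l\ge1$, the other levels use

$$\widetilde O\Big(\sum_{l=1}^J(1+T2^{l-J})\,2^{l(d-1)}4^{J-l}\Big)=\widetilde O\Big(2^{J\max\{2,d-1\}}+T2^{J\max\{1,d-1\}}\Big).$$

Substituting the bounds on $T$ and $2^J$ gives the second bound. ∎
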